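# Two-Stage Scheduling with Memory Constraints: A Short Proof of the Linear Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A computational DAG can be scheduled on processors with limited caches in two stages: one parallelizes it as if memory were unlimited, and then adds the necessary I/O. Papp, Böhnlein and Yzelman showed that this can lose a factor of $\Theta(n)$ on $n$-node DAGs, even when each stage is solved exactly. We give a simpler proof.

Our DAG has nodes $1,\dots,n$ of unit weight, with an edge from $i$ to $j$ whenever $j-i$ is positive and odd. Every optimal BSP schedule runs it on one processor. With caches of size $\lfloor n/2\rfloor+1$, this forces quadratic I/O, while two alternating processors have linear cost. The same argument covers every fixed processor count $P\ge2$, communication cost $g>0$ and synchronization cost $L\ge0$.

## 1 Introduction

To execute a computation on several processors, we must decide where each operation runs and which values stay in each cache. It is convenient to make these decisions one after the other. However, the first decision is then made without knowing how much data movement it will cause.

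Papp, Böhnlein and Yzelman [1] measured this loss in their MBSP model, which combines BSP scheduling with red-blue pebbling. Their main theorem [1, Theorem 4.1] states that two separately optimal stages can be a factor of $\Theta(n)$ worse than the joint optimum.

Most of the work in their proof goes into finding the optimum of the first stage. Their DAG has two groups of sources and two chains, so parallelism must be weighed against communication. This leads to a case analysis of how the children of each group are distributed over the processors. The analysis distinguishes two variants of BSP, settles one case by choosing $g=5$, and is repeated with extra components and another value of $g$ for $P\ge3$.

Our goal is to remove this case analysis. We use a DAG with a directed path through all of its nodes. Such a DAG has no parallelism, so an optimal first stage uses only one processor. The joint optimum still benefits from a second processor, because that processor brings a second cache.

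We retain all the features of the original result: unit weights, synchronous and asynchronous costs, both BSP variants, any constant $P\ge2$, and no dependence on tie-breaking. Moreover, one DAG works for all fixed $g>0$ and $L\ge0$.

**Paper organization.** Section 2 reviews earlier work, and Section 3 gives the model. Section 4 contains the theorem and its complete proof. Section 5 discusses some variants.

## 2 Related Work

The red-blue pebble game is due to Hong and Kung [2], and the BSP model to Valiant [3]. BSP scheduling of general DAGs is studied in [4], and with replication in [5].

Apart from [1], two works are particularly close to ours. Papp and Wattenhofer [6, Section 5] introduced the gadget later called the *zipper*: a chain whose nodes depend alternately on two large input groups. A cache that fits only one group must be refilled at every step. The construction in [1] is a two-chain version of this gadget. Böhnlein, Papp and Yzelman [7, Section 4 and Lemma 11] observed that two processors can hold one group each and take turns along the chain, which gives a superlinear speedup. In systems research, moving a sequential computation between cores to use their combined caches is known as data spreading [8].

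We borrow the alternating dependencies from [6] and the alternating schedule from [7]. Our contribution is to let the odd and even nodes of the chain serve as the two input groups themselves. This orders the whole DAG linearly, which makes the first stage immediate. The proof uses no earlier result as a black box.

## 3 Model definition

We recall the MBSP model of [1] for unit compute and memory weights, which is all we need. An instance consists of a DAG on $n$ nodes, $P$ processors with caches of size $r$, a communication cost $g$ and a synchronization cost $L$. We write $[j]=\{1,\dots,j\}$, and $\mathrm{Par}(v)$ for the set of parents of $v$.

### 3.1 Transitions and supersteps

A red pebble of processor $p$ marks a value in the cache of $p$. Each processor may have at most $r$ red pebbles at any time. A blue pebble marks a value in the shared slow memory. At the start, the only pebbles are blue ones on the sources. At the end, every sink must be blue. Processor $p$ has four transitions:

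- **Load** (cost $g$): put a red pebble of $p$ on a blue node.
- **Save** (cost $g$): put a blue pebble on a node with a red pebble of $p$.
- **Compute** (cost $1$): put a red pebble of $p$ on a non-source node whose parents all have red pebbles of $p$.
- **Delete** (cost $0$): remove a red pebble of $p$.

A schedule is a sequence of supersteps. Each superstep has a compute phase (in which deletions are also allowed), a save phase, a delete phase and a load phase, in this order.

### 3.2 Cost functions

The *synchronous* cost charges each phase the largest cost that any processor incurs in it, and adds $L$ per superstep.

The *asynchronous* cost is the makespan when each processor executes its transitions in order, as early as possible. Here a load of a non-source $v$ must wait until some save of $v$, in the first superstep that saves $v$, has finished.

Suppose that a schedule has $m$ supersteps, and that the transitions of processor $p$ cost $W_p$ in total. Both cost functions satisfy

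$$\max_p W_p\;\le\;\mathrm{cost}\;\le\;\sum_p W_p+mL. \tag{1}$$

The lower bound holds because the transitions of one processor never overlap. The upper bound holds because running all transitions one at a time, phase by phase, respects every dependency. We use nothing else about the two cost functions.

## 4 The two-stage approach

The **first stage** ignores $r$ and finds a BSP schedule of minimum cost. A BSP schedule assigns each computed node to a processor and a superstep, respecting the dependencies. Each superstep ends with a communication phase, and a value can be used on another processor only after it has been transferred in such a phase. A superstep costs $w+gh+L$. Here the *work* $w$ is the largest number of nodes computed by a processor, and $h$ is the largest number of values sent or received by a processor.

As in [1], we consider two variants. In one, the sources are computed like all other nodes. In the other, they are loaded from slow memory during a communication phase and count as received values.

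The **second stage** keeps the compute steps of the non-source nodes, with their processors and their order. It splits supersteps as needed and inserts loads, saves and deletions, to obtain a valid MBSP schedule of minimum cost.

### 4.1 Proof of the linear gap

**Theorem 1.** *Fix $P\ge2$, $g>0$ and $L\ge0$. There are unit-weight DAGs $G_n$ on $n$ nodes such that, with cache size $r=\lfloor n/2\rfloor+1$, the two-stage approach has cost $\Theta(n^2)$ and the MBSP optimum is $\Theta(n)$. The ratio is therefore $\Theta(n)$. This holds for both cost functions, both BSP variants, and every choice of optimal schedule in the first stage.*

**Proof.** Let $G_n$ have node set $[n]$, with an edge $i\to j$ whenever $j-i$ is positive and odd (see Figure 1). Thus

$$\mathrm{Par}(j)=\{j-1,\;j-3,\;j-5,\;\dots\}\cap[n].$$

The DAG contains the path $1\to2\to\dots\to n$. Each node has at most $\lfloor n/2\rfloor=r-1$ parents, and for $j<n$ we have

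$$\mathrm{Par}(j)\cup\mathrm{Par}(j+1)=[j]. \tag{2}$$

| Node | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Parents | 1 | 2 | 1, 3 | 2, 4 | 1, 3, 5 | 2, 4, 6 | 1, 3, 5, 7 |
| Processor in the two-stage schedule | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| Processor in the alternating schedule | 2 | 1 | 2 | 1 | 2 | 1 | 2 |

*Figure 1: The DAG $G_8$ and the two assignments. Node 1 is the only source.*

*The first stage uses one processor.* In any BSP schedule, the superstep index never decreases along the path, and it increases whenever the processor changes. Hence no two processors compute in the same superstep, and all BSP schedules have the same total work.

Consider the sequential schedule, which computes everything on one processor in one superstep. Besides the work, it pays only what every schedule must pay: $L$ for that superstep and, if sources are loaded, $g+L$ for an earlier superstep that loads node 1. A schedule that computes on several processors must also transfer a value after computing has begun. It therefore costs at least $g$ more and is not optimal.

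*One processor has quadratic cost.* The second stage must thus compute $2,\dots,n$ in order on one processor. Let $r\le j<n$. Right after $j$ is computed, at least $j-r$ nodes of $[j]$ are missing from the cache. None of them is a parent of $j$. By (2), they are all parents of $j+1$, so they must all be loaded before the next compute step. By (1), the cost is at least

$$g\sum_{j=r}^{n-1}(j-r)\;=\;g\binom{n-r}{2}\;=\;\Omega(n^2). \tag{3}$$

*Two processors have linear cost.* Assign the odd nodes to processor 1 and the even nodes to processor 2. In superstep 1, processor 2 loads node 1. In superstep $j=2,\dots,n$, the owner of $j$ computes $j$, saves it and deletes it. If $j<n$, the other processor then loads $j$ and keeps it until the end.

At the start of superstep $j$, the owner of $j$ holds exactly the earlier nodes of the opposite parity, which form $\mathrm{Par}(j)$. These occupy at most $r-1$ places, leaving room for $j$. The sink $n$ is saved in the last superstep, so the schedule is valid. Each node is computed, saved and loaded at most once. By (1), the cost is at most

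$$n(1+2g+L)=O(n). \tag{4}$$

*Both estimates are tight.* The second stage can handle the compute steps one by one, each time loading the parents, computing and saving the node, and emptying the cache. This costs $O(n)$ per node, so the two-stage cost is $O(n^2)$. In any schedule, some processor computes at least $(n-1)/P$ nodes, so the optimum is $\Omega(n)$. ∎

## 5 Further Properties

The following observations are not needed for Theorem 1. We keep $P\ge2$, $g>0$ and $L\ge0$ fixed.

### 5.1 Multiprocessor pebbling

Like the result of [1], Theorem 1 transfers to the multiprocessor red-blue pebble game of [7]. In that game, sources are computed rather than initially blue, and sinks may end with a pebble of any color. A move applies one type of transition on several processors at once, for the cost of a single transition.

The bounds (1) hold there with $L=0$, and our lower bounds are unchanged. For the two upper bounds, we first compute, save and delete node 1, at an extra cost of $1+g$, and then run the same schedules.

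### 5.2 Replication and recomputation

The ratio remains $\Omega(n)$ if nodes may be computed more than once.

Suppose that the first stage may replicate nodes, as in [5]. Start from a computation of $n$ and follow the path backwards, each time choosing the computation of $j$ that supplied the chosen computation of $j+1$. Chosen computations in the same superstep lie on the same processor, so the total work is at least that of the sequential schedule. As before, an optimal schedule then transfers no computed value. Hence one processor performs all the chosen computations, in order, and (3) applies to it.

If the second stage may also insert compute steps, then each missing node counted in (3) must be either loaded or recomputed. The bound then holds with $\min(1,g)$ in place of $g$.

### 5.3 A perfectly parallel first stage

The gap does not depend on the first stage leaving processors idle. Take $P$ disjoint copies of $G_n$. Running one copy on each processor has the same BSP cost as the sequential schedule of a single copy. By the first part of the proof, no schedule is cheaper, and any schedule that transfers a computed value is more expensive. So every optimum keeps each copy on one processor. It also uses distinct processors, since two copies on the same processor would double the work.

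The first stage thus achieves perfect load balance, yet (3) applies to every processor. Running the alternating schedule on the copies one after another, emptying the caches in between, costs at most $Pn(1+2g+L)$. The ratio is again $\Omega(n)$, on a DAG with $Pn$ nodes.

## 6 Conclusion

The linear gap between two-stage and joint optimization already appears in a computation with no parallelism. A scheduler that ignores memory sees only the communication cost of using a second processor. In $G_n$, that processor's cache reduces the total cost from quadratic to linear.
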